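# Robust Mean Estimation up to the Breakdown Point via a Tangent Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sridharan and Steurer proved that the canonical sum-of-squares program estimates a high-dimensional mean with optimal error for every fraction $\varepsilon<\frac12$ of adversarial outliers. Their result rests on three separate sum-of-squares derivations: one for bounded covariance, one for higher moments and small $\varepsilon$, and one for higher moments and large $\varepsilon$.

We replace all three by one four-step chain of inequalities, based on the fact that $a\mapsto a^k$ lies above its tangents. It covers every even moment order $k$ and every $\varepsilon<\frac12$, needs only degree $k+2$, and gives the exact worst-case constant. To make the proof self-contained, we also give a short argument for the passage from the distribution to the sample.

## 1 Introduction

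Robust mean estimation asks for the mean of a distribution on $\mathbb R^d$, given a sample that an adversary has partly rewritten. Efficient algorithms with little or no dimension dependence in the error go back to [DKK+19, LRV16]. The sum-of-squares (SoS) algorithms of [KSS18, HL18] exploit higher moments, and their error is optimal when few points are rewritten. We work in the strong contamination model.

**Definition 1.1 ($\varepsilon$-corruption).** A sequence $z_1,\dots,z_n$ is an *$\varepsilon$-corruption* of $y_1,\dots,y_n$ if $z_i\ne y_i$ for at most $\varepsilon n$ indices. When the $y_i$ are random, the changes may depend on the whole sample, its distribution, and the algorithm.

At $\varepsilon=\frac12$, the breakdown point, the mean is no longer identifiable. Throughout we write
$$\delta:=1-2\varepsilon .$$
Filtering algorithms tolerate every $\delta>0$ [HLZ20, ZJS22], but their error bounds grow too fast as $\delta\to0$. Chen, Sridharan and Steurer [CSS25] obtained the optimal growth by reanalyzing the program of [KSS18]. We know of no other proof of their theorems. Among later works, [PN26] determines Gaussian minimax rates near the breakdown point without regard to running time, and [ORT26] analyzes reweighting algorithms for $\varepsilon<\frac13$.

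The analysis in [CSS25] treats small and large $\varepsilon$ by different arguments. The exception is bounded covariance, where a third argument covers the whole range through a cancellation that is unavailable for higher moments. This suggests a question.

> *Is there one short argument that gives the optimal error for all moment orders and all corruption rates?*

We give such an argument, for the same program.

### 1.1 Our Results

We reprove Theorems 1.2, 1.5 and 1.7 of [CSS25], with explicit sample sizes. All three follow from one deterministic statement, Theorem 2.1.

#### 1.1.1 Bounded Covariance Distributions

**Theorem 1.2.** Let $\mathcal D$ have mean $\mu^*\in\mathbb R^d$ and covariance at most $\sigma^2I_d$. Let $\varepsilon\in[0,\frac12)$ and $n\ge1600\,d/\delta$. Given $\varepsilon$, $\sigma$ and an $\varepsilon$-corruption of $n$ independent samples from $\mathcal D$, an SoS algorithm computes in time $n^{O(1)}$ a vector $\hat\mu$ that with probability at least $0.99$ satisfies
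$$\|\hat\mu-\mu^*\|=O\left(\sigma\sqrt{\frac{\varepsilon}{1-2\varepsilon}}+\sigma\sqrt{\frac dn}\right).$$

#### 1.1.2 Certifiably Bounded Higher Moments

For polynomials $f,g$, write $f\le_{\rm sos}g$ if $g-f$ is a sum of squares.

**Definition 1.3.** Let $k\ge2$ be even. A distribution with mean $\mu^*$ is *$(\sigma,k)$-bounded* if, as polynomials in $v$,
$$\mathbb E\langle X-\mu^*,v\rangle^k\le_{\rm sos}\sigma^k\|v\|^k .$$
A finite sequence is $(\sigma,k)$-bounded if its empirical distribution is. As in [HL18, CSS25], a distribution has *certifiably bounded $k$-th moments* if it is $(\sqrt\ell,\ell)$-bounded for all even $\ell\le k$.

Being $(\sigma,2)$-bounded is the same as having covariance at most $\sigma^2I_d$.

**Theorem 1.4.** Let $k$ be even, and let $\mathcal D$ have mean $\mu^*\in\mathbb R^d$ and certifiably bounded $k$-th moments. Let $\varepsilon\in[0,\frac12)$ and $n\ge k^2d^k+1600\,d^{k/2}/\delta$. Given $\varepsilon$, $k$ and an $\varepsilon$-corruption of $n$ independent samples from $\mathcal D$, an SoS algorithm computes in time $n^{O(k)}$ a vector $\hat\mu$ that with probability at least $0.99$ satisfies
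$$\|\hat\mu-\mu^*\|=O\left(\frac{\sqrt k\,\varepsilon^{1-1/k}}{(1-2\varepsilon)^{1/k}}+\sqrt{\frac dn}\right).$$

In [CSS25] this is stated for $k$ a power of two. The sample sizes there are written as $\Omega(d\log d)$ and $\Omega(d^{O(k)})$, with a standing convention that $n$ is large enough for the clean sample to inherit the moment bound. Under that convention, Theorem 2.1 gives both error bounds with no further condition on $n$.

Without the convention, the constants in those $\Omega(\cdot)$ must depend on $\varepsilon$. Our factor $1/\delta$ is necessary for every estimator.

**Lemma 1.5 (Lower Bound on the Sample Size).** Let $k$ be even, $\varepsilon\in[0,\frac12)$, and $\varepsilon n$ an integer. For every estimator there are an adversary and a distribution with certifiably bounded $k$-th moments (with covariance $I_d$ if $k=2$) such that, with probability more than $0.02$, the error is at least
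$$\tfrac14\,\delta^{-1/k}\sqrt{d/(\delta n)} .$$

For $n\ge d$, the error bounds above therefore force $n=\Omega(d/(k\delta))$. In particular, the sample size in Theorem 1.2 is optimal up to a constant. The lemma is not used in the proofs of the theorems.

#### 1.1.3 Gaussian Distributions

**Theorem 1.6.** Let $\varepsilon\in[\frac14,\frac12)$ and $n\ge d^{\,C\log(1/\delta)}$ for a large absolute constant $C$. Given $\varepsilon$ and an $\varepsilon$-corruption of $n$ independent samples from $\mathcal N(\mu^*,I_d)$, an SoS algorithm computes in time $n^{O(\log(1/\delta))}$ a vector $\hat\mu$ that with probability at least $0.99$ satisfies
$$\|\hat\mu-\mu^*\|=O\left(\sqrt{\log(1/\delta)}+\sqrt{d/n}\right).$$

### 1.2 Technical Overview

Consider two data sets, each with $k$-th central moments at most $\sigma^k$, that agree on a $\delta$ fraction of the indices. Project both onto a fixed direction, and let $t$ be the gap between the projected means. Center each set and subtract one from the other, index by index. The differences $r_1,\dots,r_n$ have three properties:

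1. their $k$-th moment is at most $(2\sigma)^k$;
2. they equal $t$ on the overlap;
3. their average is zero.

Discarding the indices outside the overlap gives $\delta t^k\le(2\sigma)^k$. This is the overlap argument of [CSS25], and it is our starting point. The bound does not vanish as $\varepsilon\to0$, because it ignores the third property.

By that property, the $r_i$ outside the overlap average to $-\lambda t$, where $\lambda=\delta/(1-\delta)$. So, *before discarding them, we subtract from $r_i^k$ its tangent at $-\lambda t$*. What is left is still nonnegative, and the linear part of the tangent averages to zero. The bound becomes
$$\delta\,(1+\lambda^{k-1})\,t^k\le(2\sigma)^k ,$$
which is tight for every $\varepsilon$. The tangent inequality is homogeneous in two variables, so it is automatically a sum of squares.

This one step replaces the covariance computation in Section 2.1 of [CSS25], the large-$\varepsilon$ proof in their Section 2.3, and the small-$\varepsilon$ proof in their Theorem D.2 (or [KSS18, HL18]). It needs no SoS versions of Cauchy–Schwarz, Hölder, cancellation or square roots. The direction is an ordinary real vector, so no polynomial is ever substituted into a moment certificate.

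Several ingredients come from elsewhere.

- For $k=2$, subtracting the tangent is the shift in the classical proof of Cantelli's inequality.
- Fixing a direction and arguing directly about pseudo-expectations follows [KSS18, KMZ22].
- For the sampling step, [CSS25] refers to [DKK+17, HL18]. We prove it with the barrier potential of [BSS12], randomized in the spirit of [SV13, LS15, CMP16]. Related statements about second moments are proved by other methods in [DKP20, ORT26].
- Lemma 1.5 is a heavy-tailed counterpart of the symmetrization bound of [PN26], which identifies $\delta n$ as the effective sample size.

### 1.3 Notation

Norms are Euclidean, $\preceq$ is the Löwner order, and $\bar y=\frac1n\sum_iy_i$. The order $k\ge2$ is always even. Constants in $O(\cdot)$ are absolute. Clean samples are denoted $x_i^*$ and observed points $z_i$.

### 1.4 Organization

Sections 2.1–2.3 contain the entire analysis of the program. Section 2.4 deduces the three theorems, and Section 2.5 comments on sparse means. Appendix A proves the lower bounds, and Appendix B proves the sampling lemma.

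## 2 Robust Mean Estimation via Sum-of-Squares

### 2.1 The Program

The canonical system [KSS18] has variables $w_i\in\mathbb R$ and $x_i\in\mathbb R^d$ for $i\in[n]$. It asks for a data set $x$ with bounded moments that agrees with the input wherever $w_i=1$. Write $\mu:=\frac1n\sum_ix_i$.

The relaxation with parameters $(\varepsilon,\sigma,k)$ searches for a *pseudo-expectation*. This is a linear functional $\widetilde{\mathbb E}$ on polynomials in $(w,x)$ of degree at most $k+2$ that satisfies the following, for all $i$ and all polynomials $q$ within the degree bound.

- **(P1)** $\widetilde{\mathbb E}\,1=1$ and $\widetilde{\mathbb E}\,q^2\ge0$.
- **(P2)** $\widetilde{\mathbb E}\,(w_i^2-w_i)q=0$ and $\widetilde{\mathbb E}\,w_i(z_i-x_i)q=0$.
- **(P3)** $\frac1n\sum_i\widetilde{\mathbb E}\,w_iq^2\ge(1-\varepsilon)\,\widetilde{\mathbb E}\,q^2$.
- **(P4)** $\frac1n\sum_i\widetilde{\mathbb E}\langle x_i-\mu,v\rangle^k\le_{\rm sos}\sigma^k\|v\|^k$, as polynomials in $v$.

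> **Algorithm.** Find any $\widetilde{\mathbb E}$ satisfying (P1)–(P4) and output $\hat\mu:=\widetilde{\mathbb E}\,\mu$. If there is none, output $0$.

This is a semidefinite program of size $(nd)^{O(k)}$. As in [CSS25], we use that such programs are solvable in polynomial time and suppress numerical precision.

The error analysis uses (P4) only as a numerical inequality for each fixed $v$. It therefore applies however the moment constraint is encoded, and in particular to the pseudo-expectations of degrees $6$ and $10k$ used in [CSS25].

**Theorem 2.1.** Let $\varepsilon\in(0,\frac12)$, and let $z$ be an $\varepsilon$-corruption of a $(\sigma,k)$-bounded sequence $y$. Then the program is feasible, and every solution satisfies
$$\|\hat\mu-\bar y\|\le2\sigma\left(\delta+\frac{\delta^k}{(2\varepsilon)^{k-1}}\right)^{-1/k}\le\frac{8\sigma\,\varepsilon^{1-1/k}}{(1-2\varepsilon)^{1/k}} .$$

A solution for $\varepsilon=0$ is a solution for every positive $\varepsilon$, so in that case $\hat\mu=\bar y$. The first inequality can be an equality (Appendix A.1).

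### 2.2 Identifiability for Every Corruption Rate

We need one classical fact: *a nonnegative homogeneous polynomial in two variables is a sum of squares.* Indeed, pairing roots writes a nonnegative univariate polynomial as $(\operatorname{Re}p)^2+(\operatorname{Im}p)^2$ for a complex polynomial $p$, and one then homogenizes. Since $a\mapsto a^k$ is convex, this gives
$$(a-b)^k\le_{\rm sos}2^{k-1}(a^k+b^k),\tag{1}$$
$$0\le_{\rm sos}T(a,b):=a^k-kab^{k-1}+(k-1)b^k .\tag{2}$$
Here $T(a,b)$ is the height of $a^k$ above the tangent at $b$.

If $f$ is a sum of squares of degree at most $k$, then $\widetilde{\mathbb E}(1-w_i)f=\widetilde{\mathbb E}(1-w_i)^2f\ge0$ by (P2) and (P1). Thus
$$\widetilde{\mathbb E}f\ge\widetilde{\mathbb E}\,w_if\qquad\text{and}\qquad\widetilde{\mathbb E}f\ge0 .\tag{3}$$

**Lemma 2.2.** Let $z$ be an $\varepsilon$-corruption of $y$, where $0<\varepsilon<\frac12$, and let $\widetilde{\mathbb E}$ satisfy (P1)–(P3). Fix $v\in\mathbb R^d$ such that $\frac1n\sum_i\langle y_i-\bar y,v\rangle^k$ and $\frac1n\sum_i\widetilde{\mathbb E}\langle x_i-\mu,v\rangle^k$ are both at most $\sigma^k$. Then, with $\lambda:=\delta/(2\varepsilon)$,
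$$\delta\,(1+\lambda^{k-1})\;\widetilde{\mathbb E}\langle\mu-\bar y,v\rangle^k\le(2\sigma)^k .$$

*Proof.* Let $G:=\{i:y_i=z_i\}$, and define the affine polynomials
$$t:=\langle\mu-\bar y,v\rangle,\qquad r_i:=\langle y_i-\bar y,v\rangle-\langle x_i-\mu,v\rangle .$$
Then $\sum_ir_i=0$, and $r_i-t=\langle z_i-x_i,v\rangle$ for $i\in G$. By (1), $\frac1n\sum_i\widetilde{\mathbb E}\,r_i^k\le(2\sigma)^k$. We claim that
$$
\begin{aligned}
(2\sigma)^k+(k-1)\lambda^k\,\widetilde{\mathbb E}\,t^k
&\ \ge\ \frac1n\sum_{i=1}^n\widetilde{\mathbb E}\,T(r_i,-\lambda t)&&\text{(a)}\\
&\ \ge\ \frac1n\sum_{i\in G}\widetilde{\mathbb E}\,w_i\,T(r_i,-\lambda t)&&\text{(b)}\\
&\ =\ T(1,-\lambda)\cdot\frac1n\sum_{i\in G}\widetilde{\mathbb E}\,w_i\,t^k&&\text{(c)}\\
&\ \ge\ T(1,-\lambda)\cdot\delta\;\widetilde{\mathbb E}\,t^k .&&\text{(d)}
\end{aligned}
$$

- In (a), the middle term of $T$ sums to zero, because $\sum_ir_i=0$.
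- Step (b) is (2) and (3).
- In (c), the difference $T(r_i,-\lambda t)-T(t,-\lambda t)$ is a multiple of $r_i-t$, so (P2) lets us replace $r_i$ by $t$. We then use homogeneity.
- In (d), the sum $\sum_{i=1}^n\widetilde{\mathbb E}\,w_it^k$ is at least $(1-\varepsilon)n\,\widetilde{\mathbb E}\,t^k$ by (P3). By (3), the indices outside $G$ contribute at most $\varepsilon n\,\widetilde{\mathbb E}\,t^k$ to it.

Finally, since $(1-\delta)\lambda=\delta$,
$$\delta\,T(1,-\lambda)-(k-1)\lambda^k=\delta+k\delta\lambda^{k-1}-(k-1)(1-\delta)\lambda^k=\delta(1+\lambda^{k-1}).\qquad\blacksquare$$

### 2.3 Rounding

*Proof of Theorem 2.1.* Evaluation at $x_i=y_i$, $w_i=\mathbb 1[y_i=z_i]$ satisfies (P1)–(P4), so the program is feasible.

Given any solution, choose a unit vector $v$ with $\langle\hat\mu-\bar y,v\rangle=\|\hat\mu-\bar y\|=:c$. The polynomial $t=\langle\mu-\bar y,v\rangle$ has $\widetilde{\mathbb E}\,t=c$, so (2) gives
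$$0\le\widetilde{\mathbb E}\,T(t,c)=\widetilde{\mathbb E}\,t^k-c^k .$$
Lemma 2.2 now yields the first inequality. For the second, one of $2\varepsilon$ and $\delta$ is at least $\frac12$, so
$$\delta+\frac{\delta^k}{(2\varepsilon)^{k-1}}=\delta\cdot\frac{(2\varepsilon)^{k-1}+\delta^{k-1}}{(2\varepsilon)^{k-1}}\ge\frac{\delta}{(4\varepsilon)^{k-1}} .\qquad\blacksquare$$

Suppose the clean sample is itself $(O(\sigma),k)$-bounded, as [CSS25] assumes. Then the proof ends here. Take $y=x^*$ and add the error of the clean sample mean, whose expected square is $\operatorname{Tr}(\Sigma)/n$ for a distribution with covariance $\Sigma$.

### 2.4 From the Distribution to the Sample

A heavy-tailed sample need not inherit the moment bound, but it does after a few points are changed. The changed sequence appears only in the analysis.

**Lemma 2.3.** Let $x_1^*,\dots,x_n^*$ be independent samples from a $(\sigma,k)$-bounded distribution with mean $\mu^*$ and covariance $\Sigma$. Put $\eta:=400\,d^{k/2}/n$. With probability at least $0.99$, the sample is an $\eta$-corruption of a $(4\sigma,k)$-bounded sequence $y$ with
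$$\|\bar y-\mu^*\|\le200\left(\sqrt{\operatorname{Tr}(\Sigma)/n}+\sigma\eta^{1-1/k}\right).$$

The proof is in Appendix B.

*Proof of Theorems 1.2 and 1.4.* Take $k=2$ in the first theorem and $\sigma=\sqrt k$ in the second. In both cases $\eta\le\delta/4$, so $1-2(\varepsilon+\eta)\ge\delta/2$. Run the algorithm with parameters $(\varepsilon+\eta,4\sigma,k)$. Since $n\ge d$, this takes time $n^{O(k)}$.

On the event of Lemma 2.3, the input is an $(\varepsilon+\eta)$-corruption of $y$. Theorem 2.1 gives $\|\hat\mu-\bar y\|=O(\sigma(\varepsilon+\eta)^{1-1/k}\delta^{-1/k})$. If $\eta>\varepsilon$, then $\varepsilon<\frac14$ and $\delta>\frac12$. Hence, in all cases,
$$\|\hat\mu-\mu^*\|=O\left(\sigma\varepsilon^{1-1/k}\delta^{-1/k}+\sigma\eta^{1-1/k}+\sqrt{\operatorname{Tr}(\Sigma)/n}\right).$$

In Theorem 1.2, the last two terms are $O(\sigma\sqrt{d/n})$. In Theorem 1.4 we have $\operatorname{Tr}\Sigma\le2d$, and $n\ge k^2d^k$ gives
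$$\sqrt k\,\eta^{1-1/k}\le400\sqrt k\,\left(\frac{d^k}{n}\right)^{\frac12-\frac1k}\sqrt{\frac dn}\le400\,k^{\frac2k-\frac12}\sqrt{\frac dn}=O\left(\sqrt{\frac dn}\right).\qquad\blacksquare$$

*Proof of Theorem 1.6.* For even $\ell$, the Gaussian satisfies $\mathbb E\langle X-\mu^*,v\rangle^\ell=(\ell-1)!!\,\|v\|^\ell$, so its moments of every order are certifiably bounded. Take $k=2\lceil\log(1/\delta)\rceil$, so that $1/\delta\le e^{k/2}$.

For $d\ge2$, the sample size in Theorem 1.4 is then $d^{O(k)}$, and the error is $O(\sqrt k+\sqrt{d/n})$. For $d=1$ and any $n$, Markov's inequality shows that with probability $0.99$ the clean sample is $(O(\sqrt k),k)$-bounded and has mean within $O(1/\sqrt n)$ of $\mu^*$. Theorem 2.1 then applies directly. $\blacksquare$

### 2.5 Application: Robust Sparse Mean Estimation

Lemma 2.2 and the rounding step concern one direction at a time, so they also cover the sparse program of [DKK+22] analyzed in [CSS25]. That program bounds the square of the $k$-th central moment by $M^2$ in each sparse unit direction $v$. Since $(\widetilde{\mathbb E}f)^2\le\widetilde{\mathbb E}f^2$, the corresponding pseudo-moment is at most $M$.

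Whenever the clean sample obeys the same moment bound, we therefore get
$$|\langle\hat\mu-\bar x^*,v\rangle|\le8M^{1/k}\varepsilon^{1-1/k}\delta^{-1/k}$$
for all these $v$ and all $\varepsilon<\frac12$. This is the deterministic part of the sparse result in [CSS25]. We do not reprove the sparse sampling bounds that it takes from [DKK+22].

## A Information-Theoretic Lower Bounds

Nothing in this appendix is needed for the upper bounds.

### A.1 The Constant in Theorem 2.1

Let $d=1$ and let $\varepsilon n$ be a positive integer. Let $z$ consist of $\delta n$ zeros and $\varepsilon n$ copies each of $1$ and $-1$. Put $x_i=|z_i|$ and $y_i=-|z_i|$.

Then $z$ is an $\varepsilon$-corruption of both sequences, and both have $k$-th central moment $\sigma^k:=\delta(2\varepsilon)^k+2\varepsilon\delta^k$. Evaluation at $x$, with $w_i=\mathbb 1[x_i=z_i]$, solves the program. Its error is $|\bar x-\bar y|=4\varepsilon$, which equals the first bound in Theorem 2.1.

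### A.2 Lower Bound on the Sample Size

*Proof of Lemma 1.5.* Put $s=\delta^{-1/k}$, draw $\theta$ uniformly from a ball of radius $L$, and let
$$x_i^*=\theta+s\beta_ig_i ,$$
where $\beta_i\sim\mathrm{Bernoulli}(\delta)$ and $g_i\sim\mathcal N(0,I_d)$ are all independent. Given $\theta$, the mean is $\theta$. For even $\ell\le k$, the $\ell$-th central moment in direction $v$ is $\delta^{1-\ell/k}(\ell-1)!!\,\|v\|^\ell$, so the moment conditions hold.

Let $J=\{i:\beta_i=1\}$, and let $\bar g$ be the average of the $g_i$ over $J$. Let $E$ be the event that
$$\delta n\le|J|\le4\delta n\qquad\text{and}\qquad|J|\,\|\bar g\|^2\ge d/4 .$$
The binomial variable $|J|$ has integer mean $\delta n$, which is therefore also a median. Together with Markov's inequality, this gives the first condition probability at least $\frac14$. Given a nonempty $J$, the variable $|J|\,\|\bar g\|^2$ is $\chi^2_d$, so by the Paley–Zygmund inequality the second condition has probability at least $\frac3{16}$. Thus $\Pr[E]\ge\frac3{64}$.

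On $E$, put $\theta'=\theta+2s\bar g$. The samples outside $J$ all equal $\theta$. The adversary splits their indices uniformly at random into two sets $H,H'$ of equal size and at most one leftover index. It moves the samples in $H'$ to $\theta'$ and the leftover sample to $(\theta+\theta')/2$. This changes $\lceil(n-|J|)/2\rceil\le\varepsilon n$ points.

Now consider the map
$$\theta\mapsto\theta',\qquad g_i\mapsto g_i-2\bar g\quad(i\in J),\qquad H\leftrightarrow H' .$$
It preserves $E$ and the observed data, and it exchanges $\theta$ and $\theta'$. It acts orthogonally on $(g_i)_{i\in J}$ and, for fixed $g$, translates $\theta$. It therefore preserves the joint law on $E$, up to a total variation error that tends to $0$ as $L\to\infty$.

Any estimate is at distance at least $s\|\bar g\|$ from one of $\theta,\theta'$. By the symmetry,
$$\Pr\big[E\text{ and }\|\hat\mu-\theta\|\ge s\|\bar g\|\big]\ge\tfrac3{128}-o(1)>0.02$$
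for large $L$. On $E$ we have $\|\bar g\|\ge\frac14\sqrt{d/(\delta n)}$. Averaging over $\theta$ gives a fixed mean for which the claim holds. $\blacksquare$

## B High Probability Statements

**Lemma B.1.** Let $\xi_1,\dots,\xi_n$ be i.i.d. in $\mathbb R^D$ with finite $S=\mathbb E\,\xi_1\xi_1^\top$. There are $b_i\in\{0,1\}$, with $b_i$ a function of $\xi_1,\dots,\xi_i$, such that $\Pr[b_i=0]\le2D/n$ and, almost surely, $\frac1n\sum_ib_i\xi_i\xi_i^\top\preceq3S$.

*Proof.* After restricting to the range of $S$ and changing coordinates, we may assume $S=I$. Starting from $B_0=nI$, define
$$A_i=B_{i-1}+2I,\qquad b_i=\mathbb 1\big[\xi_i^\top A_i^{-1}\xi_i\le\tfrac12\big],\qquad B_i=A_i-b_i\xi_i\xi_i^\top .$$
Inductively $B_i\succeq A_i/2\succ0$. Since $B_n=3nI-\sum_ib_i\xi_i\xi_i^\top$, this proves the matrix inequality.

The Sherman–Morrison formula gives $\operatorname{Tr}B_i^{-1}\le\operatorname{Tr}A_i^{-1}+2\,\xi_i^\top A_i^{-2}\xi_i$. The vector $\xi_i$ is independent of $A_i$, and $\frac1a+\frac2{a^2}\le\frac1{a-2}$ for $a>2$. Hence
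$$\mathbb E\operatorname{Tr}B_i^{-1}\le\mathbb E\operatorname{Tr}\big(A_i^{-1}+2A_i^{-2}\big)\le\mathbb E\operatorname{Tr}B_{i-1}^{-1}\le\dots\le D/n .$$
By Markov's inequality, $\Pr[b_i=0]\le2\,\mathbb E\operatorname{Tr}A_i^{-1}\le2D/n$. $\blacksquare$

*Proof of Lemma 2.3.* Translate so that $\mu^*=0$. Apply Lemma B.1 to $\xi_i=(x_i^*)^{\otimes k/2}$, with $D=d^{k/2}$, and put $y_i=b_ix_i^*$. The expected number of changed points is at most $2D=\eta n/200$.

*Moments.* Evaluating the matrix inequality at $v^{\otimes k/2}$ gives
$$Q(v):=\frac1n\sum_i\langle y_i,v\rangle^k\le_{\rm sos}3\,\mathbb E\langle x_1^*,v\rangle^k\le_{\rm sos}3\sigma^k\|v\|^k .$$
Averaging (2) over $i$, with $a=\langle y_i,v\rangle$ and $b=\langle\bar y,v\rangle$, gives $\langle\bar y,v\rangle^k\le_{\rm sos}Q(v)$. So by (1),
$$\frac1n\sum_i\langle y_i-\bar y,v\rangle^k\le_{\rm sos}2^kQ(v)\le_{\rm sos}(4\sigma)^k\|v\|^k .$$

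*Mean.* Let $\mathbb E_i$ denote expectation given $x_1^*,\dots,x_{i-1}^*$, and put $m_i=\mathbb E_i\,y_i=-\mathbb E_i(1-b_i)x_i^*$. The ordinary Hölder inequality, applied in each unit direction, gives $\|m_i\|\le\sigma\,(\mathbb E_i(1-b_i))^{1-1/k}$. By concavity, $\mathbb E\|m_i\|\le\sigma\eta^{1-1/k}$.

The martingale differences $y_i-m_i$ are orthogonal, and $\mathbb E\|y_i-m_i\|^2\le\mathbb E\|y_i\|^2\le\operatorname{Tr}\Sigma$. Therefore
$$\mathbb E\|\bar y\|\le\sqrt{\operatorname{Tr}(\Sigma)/n}+\sigma\eta^{1-1/k}.$$

Markov's inequality, applied to $\|\bar y\|$ and to the number of changed points with failure probability $\frac1{200}$ each, completes the proof. $\blacksquare$
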